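# On a short spectral analysis of decomposition-based block preconditioners for half-quadratic image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for additive half-quadratic image restoration leads to linear systems with a two-by-two block Hessian. For convex potentials satisfying the usual nondegeneracy conditions, we analyze the two preconditioners that keep one pivot block of the Hessian and replace its Schur complement by a symmetric positive definite matrix. Two matrix–vector products give a full basis of eigenvectors of each preconditioned matrix. When the replacement comes from changing the diagonal curvature weights to other positive weights, one sum of squares shows that every eigenvalue is a weighted mean of 1 and explicit scalar ratios. The resulting bounds involve only the weights. The same sum of squares proves that the Hessian and both preconditioners are positive definite. The spectral statements are our formulation of the results announced by Huang and Lu, whose printed statements were not available to us.

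*Keywords:* Half-quadratic regularization; Image restoration; Block preconditioner; Spectral bounds; PCG method

## 1. Introduction

In image restoration one estimates an image $\mathbf x\in\mathbb R^{n^2}$ from data $\mathbf b=\mathbf A\mathbf x+\boldsymbol\eta$, where $\mathbf A\in\mathbb R^{n^2\times n^2}$ models blur and $\boldsymbol\eta$ is noise. An edge-preserving estimate is obtained by minimizing

$$
\mathcal J(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|_2^2+\beta\sum_{i=1}^r\phi(\mathbf g_i^T\mathbf x),\qquad \beta>0.
$$

The $\mathbf g_i^T$ are the rows of a matrix $\mathbf G\in\mathbb R^{r\times n^2}$, usually a difference matrix. Throughout the paper, $\phi$ is convex and $C^2$,

$$
\ker(\mathbf A^T\mathbf A)\cap\ker(\mathbf G^T\mathbf G)=\{0\},\tag{1.1}
$$

and

$$
\mathbf A^T\mathbf A\text{ is invertible}\quad\text{or}\quad \phi''(t)>0\ \text{ for all }t\in\mathbb R.\tag{1.2}
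$$

The additive half-quadratic method [1,2] assumes a dual potential $\psi:\mathbb R\to\mathbb R$ with

$$
\phi(t)=\min_{s\in\mathbb R}\left\{\tfrac12(t-s)^2+\psi(s)\right\},\qquad t\in\mathbb R,\tag{1.3}
$$

and minimizes instead

$$
\widetilde{\mathcal J}(\mathbf x,\mathbf v)=\|\mathbf A\mathbf x-\mathbf b\|_2^2+\beta\sum_{i=1}^r\left(\tfrac12(\mathbf g_i^T\mathbf x-v_i)^2+\psi(v_i)\right).
$$

Fix any point at which the derivatives $d_i=\psi''(v_i)$ exist, and put $\mathbf D=\operatorname{diag}(d_i)$. The matrix of the Newton equation is

$$
\mathcal H=\begin{bmatrix}2\mathbf A^T\mathbf A+\beta\mathbf G^T\mathbf G&-\beta\mathbf G^T\\-\beta\mathbf G&\beta(\mathbf I+\mathbf D)\end{bmatrix}
=:\begin{bmatrix}\mathbf H_{11}&\mathbf H_{12}\\\mathbf H_{21}&\mathbf H_{22}\end{bmatrix}.\tag{1.4}
$$

The following known result, quoted as Theorem 1.1 in [3], allows the use of the preconditioned conjugate gradient (PCG) method. We prove it in Section 2.

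**Theorem 1.1.** *Under (1.1)–(1.3), all $d_i$ are nonnegative and $\mathcal H$ is symmetric positive definite.*

Bai, Huang and Ng [4] preconditioned half-quadratic Newton equations by a modified block SSOR matrix. Bai, Huang, Ng and Yang [5] derived eigenvalue bounds for a constraint preconditioner in the multiplicative model. Huang and Lu [3] constructed two decomposition-based block preconditioners for (1.4). Their main theoretical results are eigenvector properties and spectral bounds for the preconditioned matrices.

The purpose of this paper is to obtain such results by a very short argument. The Hessian and each of the two weight-replacement preconditioners of Section 2 are sums of *the same squares*, with different weights. Their Rayleigh quotient is therefore a weighted mean, from which the bounds can be read off. There is no need to form the inverse of the preconditioner, take matrix square roots, or estimate the norm of a block or a Schur complement.

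The underlying ideas have precedents. Reduction to a pencil of Schur complements is classical for block factorizations [6,7], and related eigenvector descriptions for constraint preconditioners appear in [8]. Term-by-term comparison of quadratic forms is familiar from finite elements [9], where coefficient ratios have also been used to locate individual eigenvalues [10,11]. Our contribution is to apply this comparison to both decompositions of (1.4) at once.

One limitation should be stated plainly. The part of [3] available to us ends before its preconditioners are defined and its spectral theorem is stated. We therefore treat both block decompositions, give the optimal spectral interval for an arbitrary positive definite Schur approximation, and add a bound for inexact pivots. We have not been able to check that these results reproduce the particular constants in [3], or to compare the two proofs line by line.

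Section 2 constructs the preconditioners, Section 3 contains the spectral analysis, and Section 4 gives concluding remarks.

## 2. The decomposition-based block preconditioners

For $\mathbf z=(\mathbf u,\mathbf w)\in\mathbb R^{n^2}\times\mathbb R^r$, formula (1.4) gives

$$
\mathbf z^T\mathcal H\mathbf z=2\|\mathbf A\mathbf u\|_2^2+\beta\sum_{i=1}^r\left[(\mathbf g_i^T\mathbf u-w_i)^2+d_iw_i^2\right].\tag{2.1}
$$

**Proof of Theorem 1.1.** Fix $s=v_i$. Using $s\pm1$ as competitors in (1.3), we get

$$
\phi(t)-\tfrac12(t-s)^2\le\tfrac12+\max\{\psi(s-1),\psi(s+1)\}-|t-s|.
$$

Hence the left side attains its maximum at some $t_0$, and $\phi'(t_0)=t_0-s$. If $s_0$ attains the minimum in (1.3) for $t=t_0$, then $t_0$ also maximizes $\phi(t)-\frac12(t-s_0)^2$. Thus $\phi'(t_0)=t_0-s_0$, and so $s_0=s$. By (1.3),

$$
\psi(s+h)-\phi(t_0+h)\ge-\tfrac12(t_0-s)^2\qquad\text{for all }h,
$$

with equality at $h=0$. Therefore $d_i=\psi''(s)\ge\phi''(t_0)\ge0$.

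It follows that (2.1) is nonnegative. If it vanishes, then $\mathbf A\mathbf u=0$, $\mathbf w=\mathbf G\mathbf u$ and $\mathbf D\mathbf w=0$. If $\mathbf A^T\mathbf A$ is invertible, this gives $\mathbf u=0$ and then $\mathbf w=0$. If $\phi''>0$, all $d_i$ are positive, so $\mathbf w=0$, and (1.1) gives $\mathbf u=0$. $\square$

Either diagonal block of $\mathcal H$ can now serve as a pivot. To treat both cases together, exchange the blocks if necessary and write

$$
\mathcal H=\begin{bmatrix}\mathbf B&\mathbf E\\\mathbf E^T&\mathbf C\end{bmatrix}
=\mathcal L\begin{bmatrix}\mathbf B&0\\0&\mathbf S\end{bmatrix}\mathcal L^T,\qquad
\mathcal L=\begin{bmatrix}\mathbf I&0\\\mathbf E^T\mathbf B^{-1}&\mathbf I\end{bmatrix},
$$

where $\mathbf S=\mathbf C-\mathbf E^T\mathbf B^{-1}\mathbf E$. Let $k$ and $m$ be the orders of $\mathbf B$ and $\mathbf S$, and partition vectors accordingly as $(\mathbf p,\mathbf q)$. In the first decomposition, $\mathbf B=\mathbf H_{11}$ and $(\mathbf p,\mathbf q)=(\mathbf u,\mathbf w)$. In the second, $\mathbf B=\mathbf H_{22}$ and $(\mathbf p,\mathbf q)=(\mathbf w,\mathbf u)$.

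Replacing $\mathbf S$ by a symmetric matrix $\widehat{\mathbf S}$ gives the preconditioner

$$
\mathcal M=\mathcal L\begin{bmatrix}\mathbf B&0\\0&\widehat{\mathbf S}\end{bmatrix}\mathcal L^T
=\mathcal H-\begin{bmatrix}0&0\\0&\mathbf S-\widehat{\mathbf S}\end{bmatrix}.\tag{2.2}
$$

It is positive definite exactly when $\widehat{\mathbf S}$ is. Every symmetric matrix that differs from $\mathcal H$ in only one diagonal block has this form.

The natural choices of $\widehat{\mathbf S}$ come from replacing $\mathbf D$ by $\widehat{\mathbf D}=\operatorname{diag}(\delta_i)$, where all $\delta_i>0$. With $\widehat{\mathbf H}_{22}=\beta(\mathbf I+\widehat{\mathbf D})$, set

$$
\widehat{\mathbf S}_1=\widehat{\mathbf H}_{22}-\mathbf H_{21}\mathbf H_{11}^{-1}\mathbf H_{12},\qquad
\widehat{\mathbf S}_2=\mathbf H_{11}-\mathbf H_{12}\widehat{\mathbf H}_{22}^{-1}\mathbf H_{21}.
$$

Denote the corresponding preconditioners by $\mathcal M_1,\mathcal M_2$ and the exact Schur complements by $\mathbf S_1,\mathbf S_2$. Writing $f(d)=d/(1+d)$, we have

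$$
\mathbf S_1-\widehat{\mathbf S}_1=\beta(\mathbf D-\widehat{\mathbf D}),\qquad
\mathbf S_2-\widehat{\mathbf S}_2=\beta\,\mathbf G^T\big(f(\mathbf D)-f(\widehat{\mathbf D})\big)\mathbf G.\tag{2.3}
$$

The practical case is $\widehat{\mathbf D}=\delta\mathbf I$. For spatially invariant blur and differences with periodic boundary conditions, both preconditioners can then be applied by fast Fourier transforms.

## 3. Spectral analysis of the preconditioned matrices

We first determine the eigenvectors. The only standard result needed is the spectral theorem in the following form: if $\mathbf X$ is symmetric and $\mathbf Y$ is symmetric positive definite, then $\mathbf X\mathbf q=\theta\mathbf Y\mathbf q$ has a $\mathbf Y$-orthonormal basis of real eigenvectors.

**Theorem 3.1.** *Assume (1.1)–(1.3), and let $\mathcal M$ be given by (2.2), with either pivot and any symmetric positive definite $\widehat{\mathbf S}$. Let $\mathbf q_1,\dots,\mathbf q_m$ be an $\widehat{\mathbf S}$-orthonormal basis with $\mathbf S\mathbf q_i=\theta_i\widehat{\mathbf S}\mathbf q_i$.*

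*(i) The matrix $\mathcal M^{-1}\mathcal H$ has a basis of eigenvectors consisting of the $k$ coordinate vectors $(\mathbf e_l,0)$, with eigenvalue $1$, and the $m$ vectors $(-\mathbf B^{-1}\mathbf E\mathbf q_i,\mathbf q_i)$, with eigenvalues $\theta_i>0$.*

*(ii) The eigenspace of $1$ is $\mathbb R^k\times\ker(\mathbf S-\widehat{\mathbf S})$.*

*(iii) The smallest interval containing the spectrum is*

$$
\left[\min\left\{1,\ \min_{\mathbf q\ne0}\frac{\mathbf q^T\mathbf S\mathbf q}{\mathbf q^T\widehat{\mathbf S}\mathbf q}\right\},\ \
\max\left\{1,\ \max_{\mathbf q\ne0}\frac{\mathbf q^T\mathbf S\mathbf q}{\mathbf q^T\widehat{\mathbf S}\mathbf q}\right\}\right].
$$

**Proof.** By (2.2), $(\mathcal H-\mathcal M)(\mathbf p,\mathbf q)=(0,(\mathbf S-\widehat{\mathbf S})\mathbf q)$, which proves (ii). For $\mathbf z=(-\mathbf B^{-1}\mathbf E\mathbf q,\mathbf q)$,

$$
\mathcal H\mathbf z=(0,\mathbf S\mathbf q),\qquad \mathcal M\mathbf z=(0,\widehat{\mathbf S}\mathbf q).
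$$

So the $k+m$ vectors in (i) are eigenvectors, and they are independent because the $\mathbf q_i$ are. Also $\theta_i=\mathbf q_i^T\mathbf S\mathbf q_i>0$. Finally, at $\mathbf q=\sum c_i\mathbf q_i$ the quotient in (iii) equals $\sum\theta_ic_i^2/\sum c_i^2$, so its extreme values are the extreme $\theta_i$. $\square$

In particular, exactly $\operatorname{rank}(\mathbf S-\widehat{\mathbf S})$ eigenvalues differ from $1$, and every eigenvalue $\lambda$ satisfies

$$
1+\frac{\min\{0,\lambda_{\min}(\mathbf S-\widehat{\mathbf S})\}}{\lambda_{\min}(\widehat{\mathbf S})}
\le\lambda\le
1+\frac{\max\{0,\lambda_{\max}(\mathbf S-\widehat{\mathbf S})\}}{\lambda_{\min}(\widehat{\mathbf S})}.
$$

For $\mathcal M_1$ and $\mathcal M_2$, the sum of squares (2.1) gives bounds that require no spectral information about any block.

**Theorem 3.2.** *Assume (1.1)–(1.3) and let all $\delta_i>0$. Fix $j\in\{1,2\}$ and put*

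$$
\rho_i=\frac{d_i}{\delta_i}\quad\text{if }j=1,\qquad
\rho_i=\frac{d_i(1+\delta_i)}{\delta_i(1+d_i)}\quad\text{if }j=2.
$$

*Then $\mathcal M_j$ is positive definite, and every eigenvalue $\lambda$ of $\mathcal M_j^{-1}\mathcal H$ satisfies*

$$
\min\{1,\rho_1,\dots,\rho_r\}\le\lambda\le\max\{1,\rho_1,\dots,\rho_r\}.\tag{3.1}
$$

**Proof.** For $j=1$, put $(\ell_i,\omega_i,\widehat\omega_i)=(w_i,d_i,\delta_i)$. For $j=2$, put $(\ell_i,\omega_i,\widehat\omega_i)=(\mathbf g_i^T\mathbf u,f(d_i),f(\delta_i))$. In both cases $\rho_i=\omega_i/\widehat\omega_i$, and

$$
K:=\mathbf z^T\mathcal H\mathbf z-\beta\sum_i\omega_i\ell_i^2\ge0.
$$

For $j=1$ this is immediate from (2.1). For $j=2$ it follows from (2.1) and the identity

$$
(t-w)^2+dw^2=(1+d)\Big(w-\frac t{1+d}\Big)^2+f(d)\,t^2.
$$

By (2.2) and (2.3),

$$
\mathbf z^T\mathcal M_j\mathbf z=K+\beta\sum_i\widehat\omega_i\ell_i^2\ge0.
$$

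If this vanishes, then $K$ and all $\ell_i$ vanish, so $\mathbf z^T\mathcal H\mathbf z=0$ and $\mathbf z=0$. Thus $\mathcal M_j$ is positive definite. For $\mathbf z\ne0$,

$$
\frac{\mathbf z^T\mathcal H\mathbf z}{\mathbf z^T\mathcal M_j\mathbf z}
=\frac{K\cdot1+\sum_i(\beta\widehat\omega_i\ell_i^2)\,\rho_i}{K+\sum_i\beta\widehat\omega_i\ell_i^2}\tag{3.2}
$$

is a weighted mean of $1,\rho_1,\dots,\rho_r$. At an eigenvector it equals the eigenvalue, which proves (3.1). $\square$

This completes the proof of the eigenvector properties and the spectral bounds. The rest of the section is supplementary.

**Remark 3.3.** No bound depending only on $\mathbf D$ and $\widehat{\mathbf D}$ improves (3.1) in general. Take $\mathbf G$ square and invertible and $\mathbf A=\epsilon\mathbf G$ with $\epsilon>0$. Then $\theta_i=(\omega_i+c)/(\widehat\omega_i+c)$, where $c=2\epsilon^2/(2\epsilon^2+\beta)$ for $j=1$ and $c=2\epsilon^2/\beta$ for $j=2$. Hence $\theta_i\to\rho_i$ as $\epsilon\to0$.

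Let $\kappa_j$ be the ratio of the largest to the smallest eigenvalue of $\mathcal M_j^{-1}\mathcal H$. This is the quantity in the usual PCG error estimate.

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, $\kappa_2\le\kappa_1$. If moreover $\widehat{\mathbf D}=\delta\mathbf I$ and $0<d_{\min}\le\delta\le d_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme $d_i$, then*

$$
\kappa_1\le\frac{d_{\max}}{d_{\min}},\qquad
\kappa_2\le\frac{d_{\max}(1+d_{\min})}{d_{\min}(1+d_{\max})}.
$$

**Proof.** The displayed bounds follow from (3.1), since $f$ is increasing. Let $a\le1\le b$ be the extreme eigenvalues of $\mathcal M_1^{-1}\mathcal H$, so that $a>0$ and

$$
a\,\mathbf z^T\mathcal M_1\mathbf z\le\mathbf z^T\mathcal H\mathbf z\le b\,\mathbf z^T\mathcal M_1\mathbf z.
$$

The matrix $\mathcal M_1$ is $\mathcal H$ with $\mathbf H_{22}$ replaced by $\widehat{\mathbf H}_{22}$. Minimizing all three expressions over $\mathbf w$ therefore gives

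$$
a\,\mathbf u^T\widehat{\mathbf S}_2\mathbf u\le\mathbf u^T\mathbf S_2\mathbf u\le b\,\mathbf u^T\widehat{\mathbf S}_2\mathbf u.
$$

By Theorem 3.1(iii), the spectrum of $\mathcal M_2^{-1}\mathcal H$ lies in $[a,b]$. $\square$

Comparison of squares also works when the pivot and the triangular factor are approximated. Estimates of this kind are classical [6,7], and we include one for completeness. We write $\|\mathbf y\|_{\mathbf X}^2=\mathbf y^T\mathbf X\mathbf y$, and $\mathbf X\preceq\mathbf Y$ when $\mathbf Y-\mathbf X$ is positive semidefinite.

**Theorem 3.5.** *Assume (1.1)–(1.3). For either pivot, let*

$$
\widetilde{\mathcal M}=\begin{bmatrix}\mathbf I&0\\\mathbf F^T&\mathbf I\end{bmatrix}
\begin{bmatrix}\widehat{\mathbf B}&0\\0&\widehat{\mathbf S}\end{bmatrix}
\begin{bmatrix}\mathbf I&\mathbf F\\0&\mathbf I\end{bmatrix},
$$

*with $\widehat{\mathbf B},\widehat{\mathbf S}$ symmetric positive definite and $\mathbf F\in\mathbb R^{k\times m}$. Choose $0<a\le b$ and $\gamma\ge0$ such that*

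$$
a\widehat{\mathbf B}\preceq\mathbf B\preceq b\widehat{\mathbf B},\qquad
a\widehat{\mathbf S}\preceq\mathbf S\preceq b\widehat{\mathbf S},\qquad
\|(\mathbf B^{-1}\mathbf E-\mathbf F)\mathbf q\|_{\mathbf B}\le\gamma\|\mathbf q\|_{\mathbf S}\ \text{ for all }\mathbf q.
$$

*Then the spectrum of $\widetilde{\mathcal M}^{-1}\mathcal H$ lies in $[a\tau^{-2},b\tau^2]$, where $\tau=(\gamma+\sqrt{\gamma^2+4})/2$.*

**Proof.** For $\mathbf z=(\mathbf p,\mathbf q)$, put $\xi=\|\mathbf p+\mathbf B^{-1}\mathbf E\mathbf q\|_{\mathbf B}$, $\mu=\|\mathbf p+\mathbf F\mathbf q\|_{\mathbf B}$ and $\zeta=\|\mathbf q\|_{\mathbf S}$. Then $|\xi-\mu|\le\gamma\zeta$, and

$$
\mathbf z^T\mathcal H\mathbf z=\xi^2+\zeta^2,\qquad
a\,\mathbf z^T\widetilde{\mathcal M}\mathbf z\le\mu^2+\zeta^2\le b\,\mathbf z^T\widetilde{\mathcal M}\mathbf z.
$$

Since $\gamma=\tau-\tau^{-1}$ and $2\mu\zeta\le\tau\mu^2+\tau^{-1}\zeta^2$,

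$$
\xi^2+\zeta^2\le(\mu+\gamma\zeta)^2+\zeta^2\le\tau^2(\mu^2+\zeta^2).
$$

The same holds with $\xi$ and $\mu$ exchanged. Hence $\mathbf z^T\mathcal H\mathbf z/\mathbf z^T\widetilde{\mathcal M}\mathbf z\in[a\tau^{-2},b\tau^2]$ for all $\mathbf z\ne0$. $\square$

## 4. Concluding remarks

A decomposition-based preconditioner with an exact pivot differs from the Hessian in one diagonal block, and this determines the eigenvectors. When the difference comes from replacing the curvature weights by positive weights, the spectral bounds follow from the weighted mean (3.2). For the same replacement weights, pivoting on $\mathbf H_{22}$ never gives a larger spectral condition number than pivoting on $\mathbf H_{11}$. We have made no numerical experiments, and refer to [3] for computational results.

## References

[1] D. Geman, C. Yang, Nonlinear image recovery with half-quadratic regularization, IEEE Trans. Image Process. 4 (1995) 932–946.

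[2] M. Nikolova, M.K. Ng, Analysis of half-quadratic minimization methods for signal and image recovery, SIAM J. Sci. Comput. 27 (2005) 937–966.

[3] Y.-M. Huang, D.-Y. Lu, On decomposition-based block preconditioned iterative methods for half-quadratic image restoration, J. Comput. Appl. Math. 237 (2013) 162–170.

[4] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, Block-triangular preconditioners for systems arising from edge-preserving image restoration, J. Comput. Math. 28 (2010) 848–863.

[5] Z.-Z. Bai, Y.-M. Huang, M.K. Ng, X. Yang, Preconditioned iterative methods for algebraic systems from multiplicative half-quadratic regularization image restorations, Numer. Math. Theory Methods Appl. 3 (2010), doi:10.4208/nmtma.2010.m9014.

[6] O. Axelsson, Iterative Solution Methods, Cambridge University Press, Cambridge, 1994.

[7] O. Axelsson, J. Karátson, Condition number analysis for various forms of block matrix preconditioners, Electron. Trans. Numer. Anal. 36 (2010) 168–194.

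[8] C. Keller, N.I.M. Gould, A.J. Wathen, Constraint preconditioning for indefinite linear systems, SIAM J. Matrix Anal. Appl. 21 (2000) 1300–1317.

[9] A.J. Wathen, Realistic eigenvalue bounds for the Galerkin mass matrix, IMA J. Numer. Anal. 7 (1987) 449–457.

[10] T. Gergelits, K.-A. Mardal, B.F. Nielsen, Z. Strakoš, Laplacian preconditioning of elliptic PDEs: Localization of the eigenvalues of the discretized operator, SIAM J. Numer. Anal. 57 (2019) 1369–1394.

[11] M. Ladecký, I. Pultarová, J. Zeman, Guaranteed two-sided bounds on all eigenvalues of preconditioned diffusion and elasticity problems solved by the finite element method, Appl. Math. 66 (2021) 21–42.
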